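# How well can the matching bound for 2-dimensional vector packing be optimized?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the 2-Dimensional Vector Packing Problem (2-DVPP), items with two weights each must be placed in as few unit bins as possible. A lower bound $L_d$ is obtained by selecting an item set of which no bin can hold more than $d$ items, and packing that set optimally. For $d=1$ the best set can be found in polynomial time. For $d=2$ any given set can be packed by matching. Caprara and Toth left open whether the best set for $L_2$, or a largest set for a given $d$, can be found efficiently.

We show that both problems are strongly NP-hard, the second for every fixed $d\ge2$. Assuming the Unique Games Conjecture and P $\ne$ NP, we determine their approximation thresholds exactly: $2/3$ for the best value of $L_2$, and $d/(2d-1)$ for the largest set. The algorithms need no assumption. Assuming only P $\ne$ NP, the first threshold is below $0.774$, and in fixed dimension $m\ge2$ the thresholds for both the largest set and the best value of $L_d$ are $\Theta(1/m)$ for every fixed $d\ge2$.

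*Keywords:* Vector packing; Lower bounds; Matching; Hardness of approximation; Linear programming rounding

## 1. Introduction

An instance of the $m$-Dimensional Vector Packing Problem ($m$-DVPP) consists of a set $N$ of $n$ items, each with $m$ weights in $[0,1]$. An item set *fits* if its total weight is at most 1 in every dimension, and $N$ has to be partitioned into the least number of sets that fit. The case $m=1$ is the Bin Packing Problem (BPP), which has an asymptotic approximation scheme [9]. For $m=2$ no such scheme exists unless P = NP, see Woeginger [23] and Ray [21]. Kulik et al. [16] give a randomized asymptotic $(4/3+\varepsilon)$-approximation for this case.

Enumerative algorithms for these problems rely on combinatorial lower bounds. Let $z(S)$ be the least number of bins needed for $S\subseteq N$. Call $S$ *$d$-limited* if no $d+1$ of its items fit. The value $z(S)$ of such a set is the bound $L_d$, studied for BPP by Chen and Srivastava [6] and for 2-DVPP by Caprara and Toth [5]. Since it depends on the choice of $S$, we define
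$$L_d^*:=\max\{z(S): S\text{ is $d$-limited}\},\qquad s_d^*:=\max\{|S|: S\text{ is $d$-limited}\}.$$
Both maxima are attained by inclusion maximal sets, which are the sets considered in [5].

For 2-DVPP, Spieksma [22] computes $L_1^*=s_1^*$ in polynomial time, see also Hammer and Mahadev [11]. Caprara and Toth evaluate $z(S)$ for a 2-limited set by an $O(n^2)$ matching algorithm, and report that the resulting bound is usually at least as good as $L_1$. They select $S$ greedily, and in [5, Section 3] they leave open whether sets attaining $s_d^*$ and $L_2^*$ can be found efficiently.

The selection can matter a great deal. Take two items $(0.3,0.3)$, $k$ items $(0.35,0)$ and $k$ items $(0,0.35)$. The greedy rule of [5] keeps only the first two items and returns 1, whereas $L_2^*\ge k/2$.

This paper establishes how far the selection can be improved. We call a ratio $\rho$ *achievable* for a quantity if a polynomial-time algorithm always returns a number between $\rho\cdot\mathrm{opt}-O(1)$ and $\mathrm{opt}$, where opt is the value of that quantity. The *threshold* is the supremum of the achievable ratios. Our algorithms also return the corresponding sets. The table gives our bounds on the thresholds. In it, $d\ge2$ and $m\ge2$ are fixed, UGC is Khot's Unique Games Conjecture [13], and
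$$c_2:=1-1/\sqrt2,\qquad c_d:=1-1/(d-1)\quad(d\ge3).$$

| Quantity | Dimension | At least | At most, if P $\ne$ NP | At most, if also UGC holds |
|---|---|---|---|---|
| $L_2^*$ | 2 | $2/3$ | $1/(1+c_2)<0.774$ | $2/3$ |
| $s_d^*$ | 2 | $d/(2d-1)$ | $1/(1+c_d)$ | $d/(2d-1)$ |
| $s_d^*$, $L_d^*$ | $m$ | $1/m$ | $1/(1+c_d\lfloor m/2\rfloor)$ | $1/(1+(1-1/d)\lfloor m/2\rfloor)$ |

The column generation bound dominates $L_2^*$ [5], and its linear program has a polynomial-time approximation scheme [3]. Thus the weaker combinatorial bound is the harder one to approximate. For $L_d^*$ with $d\ge3$ and $m=2$, we leave a gap between $1/2$ and $d/(2d-1)$ even under UGC.

The closest reduction we know is that of Meeks and Treglown [18], who prove NP-hardness and APX-hardness results for largest sets of integers avoiding a linear equation. They use one number for each vertex and each edge of a hypergraph. We use this idea too, together with the device of expressing an equation by two opposite capacity constraints [23]. On its own, such a reduction loses much of the gap, since one can keep many vertices by giving up few edges. Our main new ingredient is a tree of copies of the hypergraph, encoded by nested intervals, which makes this trade unprofitable. General hardness theorems for covering problems do not supply this step, as their hypergraphs need not be representable by two weights per item.

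For 2-DVPP we write $w_j,v_j$ for the weights of item $j$. Two items are *compatible* if they fit together. Section 2 formulates the two selection problems. Section 3 contains the hardness results, and Section 4 the algorithms. The Appendix derives the form of vertex cover hardness that we need.

## 2. Mathematical formulations

A set is $d$-limited exactly when its complement meets every fitting set of $d+1$ items. Hence $n-s_d^*$ is the integer optimum of
$$\min\Big\{\sum_{j\in N}x_j:\ \sum_{j\in P}x_j\ge1\text{ for all fitting }P\text{ with }|P|=d+1,\ \ x\ge0\Big\}.\tag{1}$$
For fixed $d$ this Linear Program (LP) has polynomial size.

The value $L_2^*$ is instead related to the dual of the set covering formulation of 2-DVPP. Call $\pi\in\{0,\frac12,1\}^N$ *feasible* if $\pi(P):=\sum_{j\in P}\pi_j\le1$ for every fitting set $P$.

The next lemma is a dual form of an argument in the proof of Theorem 5 of [5]. It uses two facts about the graph of compatible pairs of a 2-DVPP instance [5, Lemmas 3 and 4]. This graph has no induced odd cycle of length at least 5, and no induced subgraph consisting of two disjoint triangles.

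**Lemma 1.** *In 2-DVPP, the support $S$ of a feasible vector $\pi$ is 2-limited and satisfies $z(S)\ge\pi(N)$. Moreover, some feasible $\pi$ has $\pi(N)\ge L_2^*-1/2$.*

**Proof.** The first statement holds because each bin carries a value of at most 1.

For the second, let $S$ attain $L_2^*$, and let $G$ be its compatibility graph. By the Gallai–Edmonds theorem [17], there is $Y\subseteq S$ such that the $o$ odd components of $G-Y$ are factor-critical and a maximum matching misses $o-|Y|$ nodes. Therefore $z(S)=(|S|+o-|Y|)/2$.

A factor-critical graph with more than one node is not bipartite. Its shortest odd cycle is induced, so here it is a triangle. Consequently at most one odd component has more than one node.

Give value 1 to the isolated nodes of $G-Y$, value $1/2$ to its other nodes, and value 0 to all remaining items. This vector is feasible, and its value is at least $(|S|-|Y|+o-1)/2$. □

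## 3. Hardness results

A *weighted $d$-uniform hypergraph* consists of a vertex set $U$, a list $E$ of $M$ edges, and a probability distribution $\mu$ on $U$. Each edge is a set of $d$ vertices, and edges may be repeated. The values of $\mu$ are multiples of $1/Q$, with $Q$ given in unary. For $I\subseteq U$, let $\nu(I)$ be the fraction of the edges that are contained in $I$.

We say that $c\in(0,1)$ is *$d$-hard* if for every $\eta>0$ there is $\delta>0$ such that, for every $\gamma>0$, it is NP-hard to distinguish between the following cases:

- **(Y)** some $I\subseteq U$ has $\mu(I)\ge c-\eta$ and $\nu(I)\le\gamma$;
- **(N)** every $I\subseteq U$ with $\mu(I)\ge\eta$ has $\nu(I)\ge\delta$.

It is essential that $\delta$ does not depend on $\gamma$. The following lemma is obtained from known results by standard methods in the Appendix.

**Lemma 2.** *For every $d\ge2$, the number $c_d$ is $d$-hard. Under UGC, $1-1/d$ is $d$-hard.*

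### 3.1. Construction of the instances

Fix $d\ge2$, $m\ge2$ and a positive integer $t$. Let $q:=\lfloor m/2\rfloor$ and $T:=qt$. We use $2q$ dimensions, and if $m$ is odd all weights in the last dimension are zero. The main case, 2-DVPP, corresponds to $q=1$.

Given a weighted hypergraph, we create items of the following *types*. Repeated edges are regarded as different members of $E$.

- For $i=1,\dots,T$, each sequence $\sigma\in E^{i-1}$ and each $u\in U$ give an *inner type* $(\sigma,u)$. It has *level* $i$, *class* $\lceil i/t\rceil-1$, and $Q\mu(u)M^{T-i+1}$ copies.
- Each $\sigma\in E^T$ gives a *leaf type*. It has level $T+1$, class $q$, and $tQ$ copies.

Each inner level contains $QM^T$ items. Hence each of the classes $0,\dots,q$ contains $K:=tQM^T$ items.

We next encode the vertices by integers. Let $U=\{1,\dots,|U|\}$ and
$$g(u):=\sum_{r=1}^{d^2}u^r\big(d^2|U|^{d^2}+1\big)^{r-1}.$$
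A sum of $d^2$ values of $g$ determines the first $d^2$ power sums of the arguments. By Newton's identities, it determines the arguments as a multiset. Put
$$g(e):=\sum_{u\in e}g(u),\qquad \Gamma:=\max_u g(u),\qquad D:=d^2\Gamma+1,\qquad X:=D^T.$$

Square brackets will denote $T$-digit numbers in base $D$, with the most significant digit first. For an item $a$ of level $i$ with sequence $(e_1,\dots,e_{i-1})$, define
$$x(a):=[\,dg(e_1),\dots,dg(e_{i-1}),0,\dots,0\,].$$
If $a$ is an inner item with vertex $u$, define also
$$\begin{aligned}\mathrm{lo}(a)&:=[\,g(e_1),\dots,g(e_{i-1}),\,dg(u),\,0,\dots,0\,],\\ \mathrm{hi}(a)&:=[\,g(e_1),\dots,g(e_{i-1}),\,dg(u),\,d\Gamma,\dots,d\Gamma\,].\end{aligned}$$
All digits of lo and hi are at most $d\Gamma$. Adding up to $d$ such numbers therefore produces no carry, and gives a sum below $X$.

Let $W\ge d(d+1)X$ be an integer, and let all bin capacities be $(d+1)W$. Group the dimensions into pairs $s=1,\dots,q$. Put $\kappa_1:=-1$, and $\kappa_s:=1$ for $s\ge2$. The two weights of item $a$ in pair $s$ are
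$$\begin{cases}\big(W-\kappa_sX+\mathrm{lo}(a),\ \ W-X-\mathrm{hi}(a)\big)&\text{if its class is below }s,\\ \big(W+\kappa_sdX-x(a),\ \ W+dX+x(a)\big)&\text{if its class is }s,\\ (0,0)&\text{if its class is above }s.\end{cases}$$
The weights in the first two lines are within $(d+1)X$ of $W$. By the choice of $W$, they are positive and any $d$ items fit.

### 3.2. Properties of the instances

We first identify the fitting sets of $d+1$ items.

**Lemma 3.** *A set of $d+1$ items fits if and only if it consists of an item $b$ and items $a_1,\dots,a_d$, all of lower class than $b$, such that*
$$\sum_{j=1}^d\mathrm{lo}(a_j)\ \le\ x(b)\ \le\ \sum_{j=1}^d\mathrm{hi}(a_j).\tag{2}$$

**Proof.** Let $s$ be the highest class in the set. If $s=0$, all first weights in pair 1 exceed $W$, so the set does not fit.

Let $s\ge1$. In a pair $s'<s$ some item has weight zero, so both capacities are respected. In a pair $s'>s$ we have $\kappa_{s'}=1$, so all weights are at most $W$. Only pair $s$ remains.

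If $k$ items have class $s$, the total second weight in this pair minus the capacity is
$$(d+1)(k-1)X+\sum x(b)-\sum\mathrm{hi}(a).$$
Here the first sum is over the items of class $s$, and the second is over the other items. This quantity is positive for $k\ge2$. For $k=1$ the multiples of $X$ cancel in both dimensions, and the two capacity constraints become (2). □

**Lemma 4.** *Let $a_1,\dots,a_d$ have lower class than $b$, and let $(e_1,e_2,\dots)$ be the sequence of $b$.*

(i) *If (2) holds, then $a_1,\dots,a_d$ have a common level $i$, and their vertices are the $d$ vertices of $e_i$.*

(ii) *If $e_i=\{u_1,\dots,u_d\}$ and each $a_j$ has type $((e_1,\dots,e_{i-1}),u_j)$, then (2) holds.*

**Proof.** (i) Let $i$ be the least level of the $a_j$, and let $J$ be the nonempty set of indices attaining it. For $j\in J$ let $u_j$ be the vertex of $a_j$. For $j\notin J$ let $f_j$ be the $i$th edge in the sequence of $a_j$.

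The two outer numbers in (2) have the same first $i$ digits, so $x(b)$ has these digits too. Comparing digit $i$ gives
$$d\sum_{j\in J}g(u_j)+\sum_{j\notin J}g(f_j)=d\,g(e_i).$$
Each side is a sum of $d^2$ values of $g$. Hence the left side contains every vertex of $e_i$ exactly $d$ times, and no other vertex. In particular, every $f_j$ has the same vertices as $e_i$, and every $u_j$ belongs to $e_i$.

If some index were outside $J$, each $u_j$ would occur at least $d+1$ times. So $J=\{1,\dots,d\}$, and the $u_j$ are the distinct vertices of $e_i$.

(ii) The three numbers in (2) agree in their first $i$ digits. Every later digit is 0 in the left number and $D-1$ in the right number. □

We can now estimate $s_d^*$ in the two cases.

**Lemma 5.** *In case (Y), if $T\gamma\le1$, then $s_d^*\ge(1-T\gamma)(1+q(c-\eta))K$.*

**Proof.** Let $I$ be as in (Y). Select every item whose sequence has no edge contained in $I$ and whose vertex, if it has one, lies in $I$. By Lemmas 3 and 4(i), this set is $d$-limited.

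At each level, a fraction of at least $1-T\gamma$ of the sequences has no edge contained in $I$. We therefore select at least $(1-T\gamma)\mu(I)K$ items from each of the $q$ inner classes, and at least $(1-T\gamma)K$ leaf items. □

**Lemma 6.** *In case (N), $s_d^*\le\big(1+q\eta+1/(\delta t)\big)K$.*

**Proof.** Let $S$ be $d$-limited. Draw $e_1,\dots,e_T$ independently and uniformly from $E$. Let $U_i$ be the set of vertices $u$ such that $S$ contains an item of type $((e_1,\dots,e_{i-1}),u)$. Let $\chi$ be 1 if $S$ contains an item of leaf type $(e_1,\dots,e_T)$, and 0 otherwise. The numbers of copies give
$$\frac{|S|}{K}\le\mathbb E\Big[\frac1t\sum_{i=1}^T\mu(U_i)+\chi\Big].\tag{3}$$

Say that a *hit* occurs at $i$ if $e_i\subseteq U_i$. Let $h$ be the position of the first hit, with $h:=T$ if there is none. We claim that
$$\frac1t\sum_{i>h}\mu(U_i)+\chi\le1.\tag{4}$$
This is clear if there is no hit. Otherwise, by Lemmas 3 and 4(ii), $S$ contains $d$ items of level $h$ that fit with any item of higher class whose sequence begins with $e_1,\dots,e_h$. No such item can belong to $S$. Thus $\chi=0$, and $U_i=\emptyset$ at all levels of higher class. Fewer than $t$ terms remain in the sum, which proves (4).

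Let $\mathcal F_i$ be the event that no hit occurs before $i$ and $\mu(U_i)\ge\eta$. Both $\mathcal F_i$ and $U_i$ are determined by $e_1,\dots,e_{i-1}$. By (N), the probability that the first hit occurs at $i$ is at least $\delta\Pr(\mathcal F_i)$. Summing over $i$ gives $\sum_i\Pr(\mathcal F_i)\le1/\delta$. Hence
$$\mathbb E\Big[\sum_{i\le h}\mu(U_i)\Big]\le\eta T+1/\delta.$$
Together with (3) and (4), this proves the lemma. □

**Theorem 1.** *Fix $d\ge2$, $m\ge2$, a $d$-hard number $c$, and $\varepsilon>0$. Given an $m$-DVPP instance and an integer $K\ge1/\varepsilon$, it is NP-hard to distinguish between*
$$s_d^*\ge\big(1+c\lfloor m/2\rfloor-\varepsilon\big)K\qquad\text{and}\qquad s_d^*\le(1+\varepsilon)K.$$
*This holds for instances with polynomially bounded integer weights and capacities, in which any $d$ items fit. For $m=2$ one may also require that $n=2K$ and that all weights, divided by the capacity, are within $\varepsilon$ of $1/(d+1)$.*

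**Proof.** Choose $\eta\in(0,c)$ with $(2q+1)\eta\le\varepsilon$, and take the corresponding $\delta$. Then choose an integer $t\ge\max\{1/(\delta\eta),1/\varepsilon\}$, and finally set $\gamma:=\eta/(qt)$. Lemmas 5 and 6 give the two inequalities, and $K\ge t\ge1/\varepsilon$.

Take $W:=\max\{d(d+1),\lceil1/\varepsilon\rceil\}X$. For $m=2$ this gives the condition on the weights. Since $d$ and $T$ are constants, the number of items and all weights are polynomially bounded. □

**Corollary 1.** *For fixed $d\ge2$ and $m\ge2$, computing $s_d^*$ or $L_d^*$ is strongly NP-hard. Unless* P = NP, *no ratio above $1/(1+c_d\lfloor m/2\rfloor)$ is achievable for either quantity. Under UGC, the same holds with $1-1/d$ in place of $c_d$.*

**Proof.** In the instances of Theorem 1, every $d$-limited set has $z(S)=\lceil|S|/d\rceil$. Hence $L_d^*=\lceil s_d^*/d\rceil$. Apply Lemma 2 and take $\varepsilon$ small. As $K\ge1/\varepsilon$, the rounding and any additive constant become negligible. □

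The corollary also covers algorithms that return a set without its value, because $z(S)$ is immediate on these instances. For $m=2$, Theorem 1 further shows that under UGC it is NP-hard to approximate the number $n-s_d^*$ of discarded items within any factor below $d$.

The conjecture enters only through Lemma 2. Unconditional hardness of factor $d-\varepsilon$ for vertex cover in $d$-uniform hypergraphs has recently been announced for $d=2$ [20] and for $d\ge4$ [12]. We have not derived the density condition (N) from these works, so we retain UGC as a hypothesis.

## 4. Approximation algorithms

The algorithms of this section solve many LPs. Their purpose is to show that the limits above are tight, and we make no claim about their practical speed.

We begin with a reduction to one dimension. Let $A$ be an item set in which $w_j\ge v_j$ for all $j$. A subset of $A$ fits exactly when its $w$-weight is at most 1. Sort $A$ by nondecreasing $w_j$, breaking ties in a fixed way.

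For a $d$-limited set $F\subseteq A$ with $|F|\le d+1$, define its *completion* as follows. If $|F|\le d$, it is $F$. Otherwise it is $F$ together with all items of $A$ that come after the last item of $F$.

A completion is $d$-limited, since in the second case any $d+1$ of its items weigh at least as much as $F$. Moreover, every $d$-limited subset of $A$ lies in a completion: take for $F$ its first $d+1$ items, or all its items if there are fewer. The same applies with the dimensions exchanged.

### 4.1. Largest sets

We combine completions with threshold rounding of the kind used for colorable hypergraphs by Aharoni et al. [1].

**Theorem 2.** *For 2-DVPP and every fixed $d\ge1$, one can find in polynomial time a $d$-limited set $S$ with*
$$|S|\ge\frac d{2d-1}\,s_d^*\qquad\text{and}\qquad n-|S|\le d\,(n-s_d^*).$$

**Proof.** Let $A:=\{j:w_j\ge v_j\}$ and $B:=N\setminus A$. Enumerate the $O(n^{2d+2})$ pairs of completions $A'\subseteq A$ and $B'\subseteq B$. For each pair, let $x$ be an optimal solution of LP (1) on the item set $A'\cup B'$. For $\theta\in(0,1/d)$ put
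$$S_\theta:=\{j\in A':x_j<\theta\}\cup\{j\in B':x_j<1/d-\theta\}.$$
A fitting set has at most $d$ items in each of $A'$ and $B'$. If it lies in $S_\theta$, its total $x$-value is below $d\theta+d(1/d-\theta)=1$. Thus $S_\theta$ is $d$-limited. Each pair gives $O(n)$ different sets $S_\theta$, and we return the largest of all the sets $A'$, $B'$ and $S_\theta$.

Consider a pair whose union contains a largest $d$-limited set, and let $n':=|A'|+|B'|$. Then $\sum_jx_j\le n'-s_d^*$. For uniformly random $\theta$, item $j$ is omitted with probability at most $dx_j$. So for some $\theta$,
$$|S_\theta|\ge n'-d(n'-s_d^*).$$
This implies the second inequality of the theorem. It also gives $(d-1)|A'|+(d-1)|B'|+|S_\theta|\ge ds_d^*$, which implies the first. □

For $m$-DVPP, partition the items into $m$ groups according to their largest weight, and form completions within each group. Every $d$-limited set is covered by $m$ completions. Hence some completion has at least $s_d^*/m$ items and, as $z$ is monotone and subadditive, some completion needs at least $L_d^*/m$ bins. Each completion is a BPP instance, whose value can be estimated by the scheme of [9]. Both thresholds are therefore at least $1/m$.

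### 4.2. The matching bound

A large 2-limited set need not give a large bound, because an item that occupies a bin alone counts twice as much as a matched item. We therefore work with the vectors of Lemma 1. Let $\pi^*$ be a feasible vector of maximum value, and now partition $N$ into
$$C:=\{j:w_j>\tfrac12,\ v_j>\tfrac12\},\qquad A:=\{j\notin C:w_j\ge v_j\},\qquad B:=N\setminus(A\cup C).$$

Sort $A$ by $w$ and $B$ by $v$. Let $F_A$ consist of the first three items of $A$ in the support of $\pi^*$, or of all such items if there are fewer. Define $F_B$ likewise, and put $F:=F_A\cup F_B$. There are $O(n^6)$ possibilities for $F$ and the values of $\pi^*$ on it. The algorithm tries all of them and discards any infeasible vector it meets. We analyze the correct choice.

Let $A'$ and $B'$ be the completions of $F_A$ and $F_B$ for $d=2$. Define $\bar\pi$ as follows.

- For $j\in F$, let $\bar\pi_j:=\pi_j^*$.
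- For $j\notin A'\cup B'\cup C$, let $\bar\pi_j:=0$.
- For any other $j$, let $\bar\pi_j$ be the largest value in $\{0,\frac12,1\}$ that gives a feasible vector together with the values of $\pi^*$ on $F$ and zeros elsewhere.

Then $\pi^*\le\bar\pi$. Let $\pi^A$ be equal to $\bar\pi$ on $A$, to $\min\{\bar\pi,\frac12\}$ on $C$, and to 0 on $B$. Define $\pi^B$ symmetrically.

**Lemma 7.** *The vectors $\pi^A$ and $\pi^B$ are feasible.*

**Proof.** Let $P$ be a fitting subset of the support of $\pi^A$. If $|P\setminus F|\le1$, then $\pi^A(P)\le1$ by the definition of $\bar\pi$.

Otherwise take distinct $j,k\in P\setminus F$. They are not both in $C$, so assume $j\in A'\setminus F_A$. Then $F_A=\{a_1,a_2,a_3\}$, where
$$w_{a_1}\le w_{a_2}\le w_{a_3}\le w_j,\qquad w_{a_1}+w_{a_2}+w_{a_3}>1.$$
If $P$ contains an item of $C$, that item has $w$-weight above $1/2$, and so above $w_j$. Thus every item of $P\setminus F$ has $w$-weight at least $w_{a_3}$, and every item of $P$ has $w$-weight at least $w_{a_1}$. A third item would exceed the capacity, so $P=\{j,k\}$.

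Each of $j,k$ that lies in $A$ is compatible with $a_1$, which has positive value. Its value is therefore at most $1/2$. An item of $C$ has value at most $1/2$ by definition. Hence $\pi^A(P)\le1$. The proof for $\pi^B$ is symmetric. □

A third vector is obtained from the LP
$$\max\ \tfrac12\sum_{j\in N}(y_j+p_j)\tag{5}$$
subject to
$$p_j+y_k\le1,\qquad j\ne k\text{ compatible},\tag{6}$$
$$y_j+y_k+y_l\le2,\qquad \{j,k,l\}\text{ a fitting triple},\tag{7}$$
$$0\le p_j\le y_j\le1,\qquad y_j=0\text{ if }\bar\pi_j=0,\qquad p_j=0\text{ if }\bar\pi_j<1.\tag{8}$$
The indicators of $\pi_j^*\ge1/2$ and of $\pi_j^*=1$ are admissible values of $y_j$ and $p_j$. An optimal solution $(y,p)$ therefore has value at least $\pi^*(N)$.

For $\theta\in(0,1/2)$, let $\tau_j$ be $1-\theta$ on $A$, $1/2+\theta$ on $B$, and $1/2$ on $C$. Put
$$\pi_j^\theta:=\tfrac12\mathbf 1[y_j>\tau_j]+\tfrac12\mathbf 1[p_j>\tau_j].$$

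**Lemma 8.** *Every vector $\pi^\theta$ is feasible.*

**Proof.** Every item $j$ in the support of $\pi^\theta$ has $y_j>\tau_j$ and $\bar\pi_j>0$. Suppose that three such items fit. By Lemma 7, they lie neither all in $A\cup C$ nor all in $B\cup C$. So they include an item of $A$ and an item of $B$, and their thresholds add up to at least 2. This contradicts (7).

The only other possible violation is a compatible pair with $\pi_j^\theta=1$ and $\pi_k^\theta>0$. Then $p_j>1/2$ and $y_k>1/2$, contradicting (6). □

**Theorem 3.** *For 2-DVPP, one can find in polynomial time a 2-limited set $S$ with $z(S)\ge(2L_2^*-1)/3$.*

**Proof.** Let $\theta$ be uniform in $(0,1/2)$. We claim that for every item $j$,
$$\pi_j^A+\pi_j^B+\mathbb E\,\pi_j^\theta\ \ge\ y_j+p_j.\tag{9}$$
This is trivial if $\bar\pi_j=0$, so assume $\bar\pi_j>0$.

For $j\in A\cup B$, the threshold $\tau_j$ is uniform in $(1/2,1)$. Hence $\Pr(\xi>\tau_j)\ge2\xi-1$ for all $\xi\in[0,1]$. If $\bar\pi_j=1/2$, then $p_j=0$ and the left side of (9) is at least $\frac12+(y_j-\frac12)$. If $\bar\pi_j=1$, it is at least $1+(y_j-\frac12)+(p_j-\frac12)$.

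For $j\in C$ we have $\pi_j^A+\pi_j^B=1$. Then (9) follows by applying $\xi\le\frac12+\frac12\mathbf 1[\xi>\frac12]$ to $y_j$ and to $p_j$.

Summing (9) over all items gives
$$\pi^A(N)+\pi^B(N)+\mathbb E\,\pi^\theta(N)\ge2\pi^*(N).$$
The best among $\pi^A$, $\pi^B$ and the $O(n)$ different vectors $\pi^\theta$ thus has value at least $\frac23\pi^*(N)$. By Lemma 1, its support $S$ is 2-limited and satisfies $z(S)\ge\frac23(L_2^*-\frac12)$. □

The value $z(S)$ is computed by matching. Since $|S|\le2z(S)$ for 2-limited sets, also trying all sets of bounded size gives ratio $2/3-\varepsilon$ with no additive term. Theorems 2 and 3, together with Corollary 1, yield the exact thresholds.

**Corollary 2.** *Assume UGC and* P $\ne$ NP. *For 2-DVPP, the threshold of $L_2^*$ is $2/3$, and the threshold of $s_d^*$ is $d/(2d-1)$ for every fixed $d\ge1$.*

## Appendix A

We prove Lemma 2.

First let $d\ge3$. We use the theorem of Dinur et al. [7], in the bounded-degree form given by Guruswami and Lee [10, Theorem 5 and Appendix B.2]. For every $\varepsilon>0$ there is $\Delta$ such that, in $d$-uniform hypergraphs of degree at most $\Delta$, it is NP-hard to distinguish a minimum vertex cover of size at most $(1+\varepsilon)|U|/(d-1)$ from one of size at least $(1-\varepsilon)|U|$.

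Take $\varepsilon:=\eta/2$ and $\mu$ uniform. The first case gives (Y) with $\nu(I)=0$. In the second case, a set of at least $\eta|U|$ vertices contains at least $\varepsilon|U|$ edges, since deleting one vertex from each of them leaves at most $\varepsilon|U|$ vertices. As $M\le\Delta|U|$, (N) holds with $\delta:=\varepsilon/\Delta$. Hence $c_d$ is $d$-hard.

The remaining statements follow from a standard long code reduction. The constants are those of Khot [13] and of Khot and Regev [15], and the analysis follows the pattern of [2,4]. We give the details in order to verify that $\delta$ is independent of $\gamma$.

An *$r$-to-1 game* is a bipartite multigraph whose edges are called constraints. A constraint $\phi$ between a left node $a$ and a right node $b$ is a map $\{1,\dots,rR\}\to\{1,\dots,R\}$ under which each value has exactly $r$ preimages. A labeling $\lambda$ satisfies it if $\phi(\lambda(a))=\lambda(b)$. The value of the game is the largest fraction of constraints satisfied by one labeling. Consider the following statement.

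> For every $\zeta>0$ there is $R$ such that it is NP-hard to distinguish $r$-to-1 games of value at least $1-\zeta$ from those of value at most $\zeta$.

For $r=1$ this is UGC, and for $r=2$ it is a theorem [8,14]. We may assume $R\ge1/\zeta$, because a random labeling satisfies an expected fraction $1/R$ of the constraints. It suffices to show that the statement implies that $c:=1-d^{-1/r}$ is $d$-hard for all $d\ge2$.

*A distribution on blocks.* Given $\eta\in(0,1)$, choose rationals $p\in(0,c)$ and $\beta\in(0,1/2]$ with $p':=p(1-\beta)\ge c-\eta$. Give $\Omega:=\{0,1\}^r$ the $p$-biased distribution, in which each bit is independently 1 with probability $p$. The zero block has probability $(1-p)^r\in(1/d,1)$.

Define a distribution $\mathcal D$ on $\Omega^d$ as follows. One uniformly chosen block is set to zero. Each other block is independently set to zero with probability $\alpha$, where
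$$1/d+(1-1/d)\alpha=(1-p)^r.$$
The remaining blocks are drawn independently from $\Omega$, conditioned on being nonzero. Every marginal of $\mathcal D$ is then $p$-biased.

Split the $d$ positions into two nonempty groups. The all-zero outcome of one group occurs together with every outcome of the other. Hence no nonconstant function of one group is almost surely a function of the other. As the space is finite, the maximal correlation between the groups is below 1.

We can therefore apply Mossel's theorem [19, Theorem 1.14]. Write $\mathrm{Inf}_i(h)$ for the expected variance of $h$ in coordinate $i$ when the other coordinates are fixed. The theorem gives $\delta_0,\tau>0$, independent of $R$, such that every $h:\Omega^R\to[0,1]$ satisfies
$$\mathbb E\,h\ge\eta/2\ \text{ and }\ \max_i\mathrm{Inf}_i(h)\le\tau\quad\Longrightarrow\quad\mathbb E\prod_{j=1}^dh(\omega^j)\ge\delta_0.\tag{10}$$
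Here the tuples $(\omega_i^1,\dots,\omega_i^d)$, $i=1,\dots,R$, are drawn independently from $\mathcal D$. Set $\delta:=\eta\delta_0/8$. Given $\gamma$, we shall take $\zeta$ sufficiently small.

*The hypergraph.* A random left or right node will mean the corresponding end of a uniformly random constraint. The vertices are the pairs $(a,x)$, with $a$ a left node and $x\in\{0,1\}^{rR}$. Under $\mu$, the node $a$ is random and $x$ is $p'$-biased.

For $\omega\in\Omega^R$, let $x^\phi(\omega)$ be the string that has block $\omega_i$ in the positions $\phi^{-1}(i)$, taken in increasing order. Let $\tilde x$ be obtained from $x$ by changing each 1 to 0 independently with probability $\beta$.

To draw an edge, choose a random right node $b$ and independent uniform constraints $\phi_1,\dots,\phi_d$ at $b$, with left ends $a_1,\dots,a_d$. Draw $\omega^1,\dots,\omega^d$ as in (10), put $x^j:=x^{\phi_j}(\omega^j)$, and output the vertices $(a_j,\tilde x^j)$. Let $\nu_0(I)$ be the probability that all of them lie in $I$.

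Given $x^j$, the string $\tilde x^j$ takes any particular value with probability at most $(1-\beta)^{|x^j|}$, where $|x^j|$ counts the ones. So the output has a repeated vertex with probability at most $d^2(1-p\beta)^{rR}$, which tends to 0 with $\zeta$.

Condition on there being no repetition, and round the edge probabilities to multiples of $1/M$ for a polynomially large $M$. For small $\zeta$, this gives in polynomial time a weighted $d$-uniform hypergraph with
$$|\nu(I)-\nu_0(I)|\le\min\{\delta,\gamma/2\}\qquad\text{for all }I.$$

*Games of value at least $1-\zeta$.* Take an optimal labeling $\lambda$, and let $I:=\{(a,x):x_{\lambda(a)}=1\}$. Then $\mu(I)=p'$. If $\phi_1,\dots,\phi_d$ are all satisfied, some output vertex is outside $I$, because one of the blocks $\omega^j_{\lambda(b)}$ is zero. Thus $\nu_0(I)\le d\zeta$, and (Y) holds when $d\zeta\le\gamma/2$.

*Games of value at most $\zeta$.* Let $\mu(I)\ge\eta$, and let $f_a(x)$ indicate whether $(a,x)\in I$. Define
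$$g_a(x):=\mathbb E\,f_a(\tilde x),\qquad h_b(\omega):=\mathbb E_\phi\,g_a(x^\phi(\omega)),$$
where $\phi$ is a uniform constraint at $b$ and $a$ is its left end. Then
$$\nu_0(I)=\mathbb E_b\,\mathbb E\prod_jh_b(\omega^j),\qquad \mathbb E_b\,\mathbb E\,h_b=\mu(I).$$
In particular, $\mathbb E\,h_b\ge\eta/2$ with probability at least $\eta/2$ over $b$.

Let $\varrho<1$ be the correlation between a $p$-biased bit and its perturbed copy. In the $p$-biased and $p'$-biased Fourier bases, $\hat g_a(Z)=\varrho^{|Z|}\hat f_a(Z)$. Consequently
$$\sum_l\mathrm{Inf}_l(g_a)\le\Lambda:=\max_{k\ge1}k\varrho^{2k}.$$
The list of labels $l$ with $\mathrm{Inf}_l(g_a)\ge\tau/(2r)$ therefore has at most $2r\Lambda/\tau$ members. Label each left node uniformly from its list, or arbitrarily if the list is empty.

Call $b$ *influential* if $\mathrm{Inf}_i(h_b)>\tau$ for some $i$, and label it by such an $i$. Label the other right nodes arbitrarily. Influences are convex in the function and are at most 1. Hence, for a fraction of at least $\tau/2$ of the constraints at an influential $b$, the block $\phi^{-1}(i)$ has influence at least $\tau/2$ on $g_a$. The influence of a block is at most the sum of the influences of its bits, so this block meets the list of $a$.

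The expected fraction of satisfied constraints is thus at least
$$\Pr(b\text{ is influential})\cdot\tau^2/(4r\Lambda).$$
This is at most $\zeta$. For small $\zeta$, the node $b$ is therefore influential with probability at most $\eta/4$.

It follows that (10) applies to $h_b$ with probability at least $\eta/4$. Hence $\nu_0(I)\ge\eta\delta_0/4=2\delta$ and $\nu(I)\ge\delta$, which is (N). □

## References

[1] R. Aharoni, R. Holzman, M. Krivelevich, On a theorem of Lovász on covers in $r$-partite hypergraphs, Combinatorica 16 (1996) 149–174.

[2] P. Austrin, S. Khot, M. Safra, Inapproximability of vertex cover and independent set in bounded degree graphs, Theory Comput. 7 (2011) 27–43.

[3] N. Bansal, A. Caprara, M. Sviridenko, A new approximation method for set covering problems, with applications to multidimensional bin packing, SIAM J. Comput. 39 (2009) 1256–1278.

[4] N. Bansal, S. Khot, Inapproximability of hypergraph vertex cover and applications to scheduling problems, Proc. ICALP, 2010.

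[5] A. Caprara, P. Toth, Lower bounds and algorithms for the 2-dimensional vector packing problem, Discrete Appl. Math. 111 (2001) 231–262.

[6] B. Chen, B. Srivastava, An improved lower bound for the bin packing problem, Discrete Appl. Math. 66 (1996) 81–94.

[7] I. Dinur, V. Guruswami, S. Khot, O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM J. Comput. 34 (2005) 1129–1146.

[8] I. Dinur, S. Khot, G. Kindler, D. Minzer, M. Safra, Towards a proof of the 2-to-1 games conjecture?, Proc. STOC, 2018.

[9] W. Fernandez de la Vega, G.S. Lueker, Bin packing can be solved within $1+\varepsilon$ in linear time, Combinatorica 1 (1981) 349–355.

[10] V. Guruswami, E. Lee, Inapproximability of $H$-transversal/packing, arXiv:1506.06302.

[11] P.L. Hammer, N.V.R. Mahadev, Bithreshold graphs, SIAM J. Algebraic Discrete Methods 6 (1985) 497–506.

[12] Karthik C. S., D. Minzer, Improved multilayered PCPs and hypergraph vertex cover, arXiv:2609.06775.

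[13] S. Khot, On the power of unique 2-prover 1-round games, Proc. STOC, 2002.

[14] S. Khot, D. Minzer, M. Safra, Pseudorandom sets in Grassmann graph have near-perfect expansion, Ann. of Math. 198 (2023) 1–92.

[15] S. Khot, O. Regev, Vertex cover might be hard to approximate to within $2-\varepsilon$, J. Comput. System Sci. 74 (2008) 335–349.

[16] A. Kulik, M. Mnich, H. Shachnai, Improved approximations for vector bin packing via iterative randomized rounding, arXiv:2205.12828.

[17] L. Lovász, M.D. Plummer, Matching Theory, North-Holland, Amsterdam, 1986.

[18] K. Meeks, A. Treglown, On the complexity of finding and counting solution-free sets of integers, arXiv:1704.03758.

[19] E. Mossel, Gaussian bounds for noise correlation of functions, Geom. Funct. Anal. 19 (2010) 1713–1756; arXiv:math/0703683.

[20] OpenAI, The factor-two hardness threshold for vertex cover, preprint, github.com/openai/math, 2026.

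[21] A. Ray, There is no APTAS for 2-dimensional vector bin packing: revisited, arXiv:2104.13362.

[22] F.C.R. Spieksma, A branch-and-bound algorithm for the two-dimensional vector packing problem, Comput. Oper. Res. 21 (1994) 19–25.

[23] G.J. Woeginger, There is no asymptotic PTAS for two-dimensional vector packing, Inform. Process. Lett. 64 (1997) 293–297.
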